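# Approximation Limits of Meter Protection Against Sparse Data Injection Attacks in the Smart Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fewest meters that must be protected so that every stealthy data injection attack on a DC state estimator alters at least $\tau$ measurements. Sanjab, Saad, and Başar relate this problem to hitting set, and show that $N-1$ meters always suffice in an $N$-bus system. We determine how far that guarantee can be improved, for systems of unrestricted degree with injection meters and up to two flow meters per line. First, it is NP-hard to decide whether $N^{\varepsilon}$ meters suffice or $N^{1-\varepsilon}$ are needed. Second, the problem is $\Sigma_2^p$-complete, and even an algorithm with an NP oracle cannot achieve ratio $N^{1/2-\varepsilon}$ unless the polynomial hierarchy collapses. Both bounds hold under topological observability, and also when rational line susceptances are part of the input. Third, under topological observability, a randomized algorithm with an NP oracle achieves ratio $O(\sqrt{N\log N})$. In the topological model, and under these complexity assumptions, the best approximation exponent is therefore $1$ without an oracle and $1/2$ with one.

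## I. Introduction

A stealthy data injection attack (SDIA) changes meter readings in a way that is consistent with some other state of the power system. Residual tests therefore cannot detect it [2]. An operator can rule out all such attacks by protecting $N-1$ independent meters [3], [1, Theorem 6]. This is expensive, and it guards against attacks far larger than an adversary may be able to mount. Kim and Poor [4] therefore asked for a smallest set of meters whose protection forces every SDIA to alter at least $\tau$ measurements.

This question is Problem 4 in the graph-theoretic framework of Sanjab, Saad, and Başar [1], which uses only the one-line diagram and the meter locations. They describe its solution through a hitting set instance built from all spanning trees, and refer to approximation methods for hitting set. That instance can be exponentially large. It thus leaves open whether the problem has a compact formulation, and whether any efficient method has a guarantee much better than that of protecting $N-1$ meters.

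### A. Related Works

Relaxations and greedy methods for meter protection appear in [4] and [5]. Finding the sparsest SDIA on a specified meter is NP-hard for given susceptances [6]. Protection against *all* SDIAs is NP-hard when phasor measurement units are present, but has a compact integer program [7]. With flow meters only, Problem 4 is the $(1,\tau-1)$-global connectivity preservation problem, which is NP-hard and has a constant-factor approximation [8]. We are not aware of an earlier polynomial inapproximability bound or second-level hardness result for Problem 4 in power systems.

Our proofs borrow several ideas. Reducing cliques to cuts with many parts goes back to [9]. Dense rows that force a large support appear in Stockmeyer's reduction, reported in [10]. Meeting all cliques of a given size is $\Sigma_2^p$-complete [11], and twin vertices are a standard way to make parts of such instances costly to block [12]. Umans [13] introduced the use of dispersers to create $\Sigma_2^p$-hard gaps, and our Lemma 4 is a version of his technique. Dick and Umans [14] proved a tight square-root threshold with an NP oracle for a variant of DNF minimization. Our Lemma 6 adapts the hypergraph contraction analysis of [15], and a related statement for two-part cuts is [16, Theorem 1.2].

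### B. Contributions

Let OPT be the optimal number of protected meters. For every fixed small $\varepsilon>0$, we prove the following.

1. It is NP-hard to distinguish $\mathrm{OPT}\ge N^{1-\varepsilon}$ from $\mathrm{OPT}\le N^{\varepsilon}$ (Theorem 1).
2. It is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le N^{1/2+\varepsilon}$ from $\mathrm{OPT}\ge N^{1-\varepsilon}$ (Theorem 2).
3. In the topological model, a randomized algorithm with an NP oracle finds a protecting set of $O(\mathrm{OPT}^2\log N)$ meters. This yields ratio $O(\sqrt{N\log N})$ (Theorem 3).

The oracle models an operator who may call an exact integer programming solver polynomially many times at no cost. The first two results hold both in the topological model and for given susceptances. Their instances have buses of large degree, which Section IV-C shows to be unavoidable.

Section II states the problem in terms of partitions of the buses. Section III proves the lower bounds, Section IV gives the algorithm, and Section V concludes.

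## II. State Estimation and Meter Protection

### A. Measurement Model and Observability

A power system is a connected simple graph with $N\ge2$ buses and a set $\mathcal M$ of meters. Each line has at most two flow meters, one at each end, and each bus has at most one injection meter. Hence $|\mathcal M|\le N^2$.

Let line $uv$ have susceptance $b_{uv}>0$. A shift $\boldsymbol c\in\mathbb R^N$ of the phase angles changes a flow reading on $uv$ by $\pm b_{uv}(c_u-c_v)$, and the injection reading at $u$ by $\sum_v b_{uv}(c_u-c_v)$. These changes form the vector $\boldsymbol{Hc}$. An SDIA is a nonzero vector of this form.

A set $\mathcal S\subseteq\mathcal M$ is *algebraically observable* if only constant shifts leave all its readings unchanged. It is *topologically observable* if distinct meters of $\mathcal S$ can be assigned to the lines of a spanning tree, each flow meter to its own line and each injection meter to a line at its bus. The two notions agree for almost all susceptances [17]. They can be tested in polynomial time, by Gaussian elimination and matroid intersection respectively.

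We accordingly speak of the *algebraic model*, in which rational susceptances are part of the input, and the *topological model*, which is the setting of [1]. In both, $\mathcal M$ is assumed observable.

The *support* of a flow meter is the pair of ends of its line. The support of an injection meter is its bus together with all neighbors. A meter *crosses* a partition $\Pi$ of the buses if its support meets at least two parts. Let $|\Pi|$ be the number of parts, let $e_{\mathcal S}(\Pi)$ count the crossing meters in $\mathcal S$, and write $e=e_{\mathcal M}$. The following criterion is standard.

**Lemma 1.** *A set $\mathcal S$ is topologically observable if and only if $e_{\mathcal S}(\Pi)\ge|\Pi|-1$ for every partition $\Pi$.*

*Proof:* A spanning tree has at least $|\Pi|-1$ lines between different parts, and the meters assigned to them cross $\Pi$.

Conversely, let $L_m$ be the set of lines to which meter $m$ may be assigned. By the defect form of Rado's theorem [18], the largest forest that can be assigned distinct meters of $\mathcal S$ has
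$$\min_{J\subseteq\mathcal S}\Big(\operatorname{rank}\bigcup_{m\in J}L_m+|\mathcal S\setminus J|\Big)$$
lines, where rank is taken in the graphic matroid. Given $J$, let $\Pi$ consist of the components of the spanning subgraph with lines $\bigcup_{m\in J}L_m$. The rank is then $N-|\Pi|$. No meter of $J$ crosses $\Pi$, so $|\mathcal S\setminus J|\ge|\Pi|-1$. Hence the minimum is at least $N-1$. ∎

### B. Protection Against Sparse Attacks

An SDIA confined to a set $R$ of meters exists exactly when $\mathcal M\setminus R$ is algebraically unobservable. This leads to the following form of Problem 4, which we use in both models.

**Definition 1.** Given an integer $\tau\ge1$, a set $P\subseteq\mathcal M$ is *protecting* if $\mathcal M\setminus R$ is observable for every $R\subseteq\mathcal M\setminus P$ with $|R|<\tau$. The minimum size of a protecting set is OPT.

Every observable set is protecting, so $\mathrm{OPT}\le N-1$.

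**Example 1.** Proposition 3 of [1] asks for *distinct* protected representatives of the small critical sets of each spanning tree. Read literally, this demands more than Problem 4 does. Take a ring with one flow meter $m_0$ on one line and two on every other line, and let $\tau=4$. Protecting $m_0$ suffices, since every SDIA that avoids it alters two doubly metered lines. However, the tree of doubly metered lines has $N-1$ critical sets of size three, and distinct representatives require $N-1$ meters. We therefore work directly with Definition 1.

**Definition 2.** A partition $\Pi$ is *weak* if $|\Pi|\ge2$ and $e(\Pi)\le\tau+|\Pi|-3$.

**Lemma 2.** *In the topological model, $P$ is protecting if and only if $e_P(\Pi)\ge|\Pi|-1$ for every weak partition $\Pi$.*

*Proof:* Suppose that $\Pi$ is weak and $e_P(\Pi)\le|\Pi|-2$. We can then remove $e(\Pi)-|\Pi|+2<\tau$ unprotected crossing meters. This leaves $|\Pi|-2$ crossing meters, so Lemma 1 shows that $P$ is not protecting.

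Conversely, suppose that removing a set $R$ of fewer than $\tau$ unprotected meters destroys observability. Lemma 1 gives $\Pi$ with $e_{\mathcal M\setminus R}(\Pi)\le|\Pi|-2$. This partition is weak, and $e_P(\Pi)\le|\Pi|-2$. ∎

## III. Lower Bounds on Approximate Protection

Both lower bounds use one construction. A few injection meters force the attacker to give $k$ buses different nonzero shifts. The flow meters make this affordable only when those buses form a prescribed type of clique.

### A. From Cliques to Power Systems

**Definition 3.** A *quota graph* is a simple graph $F$ in which each vertex $v$ has a color $\chi(v)$ and each color $j$ has an integer quota $k_j\ge1$. Adjacent vertices may share a color. A *quota clique* is a clique with exactly $k_j$ vertices of each color $j$. We write $k=\sum_jk_j$, and let $h(F)$ be the minimum size of a vertex set meeting every quota clique.

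**Lemma 3.** *Let $F$ be a quota graph with vertex set $V$ and $k\ge3$. Let the integer $\Delta\ge k$ bound its degrees. In time polynomial in $|V|+\Delta$, one can construct a power system with $N=|V|+5k\Delta$ buses, rational susceptances in $[1,3/2]$, and a threshold $\tau$ such that, in both models, $\mathrm{OPT}\ge 1$ and*
$$h(F)/2\le\mathrm{OPT}\le h(F)+k-1 .$$

*Proof:* Number the vertices $1,\dots,|V|$ and make each a bus. Add the following.

- A *backbone* $Z$ of $5k\Delta$ buses. Every two of them are joined by a line with one flow meter.
- Injection meters at $k-1$ backbone buses $z_1,\dots,z_{k-1}$. Each $z_i$ is joined to each $v\in V$ by an unmetered line of susceptance $1+2^{-iv}$.
- A line for each edge $uv$ of $F$. It has $w_{uv}=1$ flow meter if $\chi(u)=\chi(v)$, and $w_{uv}=2$ otherwise. For nonedges, put $w_{uv}=0$.
- For each $v\in V$, lines with one flow meter each to $g_v=4\Delta-k_{\chi(v)}-\sum_uw_{uv}$ backbone buses other than the $z_i$. Note that $3\le\Delta\le g_v\le4\Delta$.

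All other susceptances equal $1$. The metered lines connect all buses, so $\mathcal M$ is observable in both models. Set
$$\lambda=4k\Delta-k(k-1)-\sum_j\binom{k_j+1}{2},\qquad \tau=\lambda+1 .$$
Then $2k\Delta<\lambda<4k\Delta$. A bus of $V$ lies in the supports of fewer than $5\Delta<\lambda$ meters, so $\mathrm{OPT}\ge1$.

*1) The cost of attacking $k$ buses.* Let $X\subseteq V$ have $k$ elements, of which $x_j$ have color $j$. Let $f(X)$ count the flow meters on lines with an end in $X$. Then
$$f(X)=4k\Delta-\sum_jk_jx_j-\sum_{\{u,v\}\subseteq X}w_{uv}.$$
The last sum is at most $k(k-1)-\sum_j\binom{x_j}{2}$, with equality exactly when $X$ is a clique. Completing the square and using $\sum_j x_j=k$ gives
$$f(X)\ge\lambda+\tfrac12\sum_j(x_j-k_j)^2, \tag{1}$$
again with equality exactly for cliques. Thus $f(X)\ge\lambda$, and $f(X)=\lambda$ if and only if $X$ is a quota clique.

*2) The lower bound.* Let $P$ be protecting, and let $T$ consist of the buses of $V$ that lie in the support of a protected flow meter. Then $|T|\le2|P|$.

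Suppose that a quota clique $X$ misses $T$. The $\lambda$ meters counted by $f(X)$ are unprotected, so remove them. Only the $k-1$ injection meters still involve $X$. In the algebraic model, some nonzero shift supported on $X$ leaves these readings unchanged. In the topological model, the partition into the $k$ singletons of $X$ and the remaining buses violates Lemma 1. In both cases $P$ is not protecting, a contradiction. Hence $h(F)\le2|P|$.

*3) The upper bound.* Let $T$ be a set of $h(F)$ vertices meeting every quota clique. Let $P$ contain all injection meters and, for each $v\in T$, one flow meter between $v$ and the backbone. Suppose that $R\cap P=\emptyset$, $|R|\le\lambda$, and $\mathcal M\setminus R$ is unobservable. We first find a partition $\Pi$ such that:

(i) every flow meter crossing $\Pi$ belongs to $R$;

(ii) one part contains $Z$, and there are at least $k$ other parts.

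Property (i) already puts $Z$ in one part, since splitting $Z$ cuts at least $5k\Delta-1>\lambda$ metered lines.

In the topological model, choose $\Pi$ with $e_{\mathcal M\setminus R}(\Pi)\le|\Pi|-2$ and with as few parts as possible. If a flow meter outside $R$ crossed $\Pi$, merging the two parts at its ends would preserve this inequality. Hence (i) holds. All $k-1$ injection meters then cross $\Pi$, and none is in $R$. So $k-1\le|\Pi|-2$, which gives (ii).

In the algebraic model, take a nonconstant shift $\boldsymbol c$ that changes only readings in $R$, and let $\Pi$ consist of its level sets. Then (i) holds. Subtract a constant so that $\boldsymbol c$ vanishes on $Z$. Let the other level sets be $Y_1,\dots,Y_t$, with nonzero values $\gamma_1,\dots,\gamma_t$. The injection readings are unchanged, so at $\xi=1/2$ we have
$$\sum_{j=1}^t\gamma_j\sum_{v\in Y_j}(1+\xi^{iv})=0,\qquad i=1,\dots,k-1 .$$
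Suppose that $t\le k-1$, and consider the determinant of the first $t$ equations as an integer polynomial in $\xi$. Entry $(i,j)$ is monic of degree $i\max Y_j$, and the numbers $\max Y_j$ are distinct. By the rearrangement inequality, exactly one permutation attains the largest degree. The determinant therefore has leading coefficient $\pm1$, so $1/2$ is not a root. This forces all $\gamma_j=0$, a contradiction. Hence (ii) holds.

In either model, let $Y$ be the set of buses outside the part containing $Z$. Choose $X\subseteq Y$ consisting of $k$ buses from different parts. A meter counted by $f(X)$ crosses $\Pi$ unless its line joins a bus of $X$ to some $y\in Y\setminus X$ in the same part. Each such $y$ accounts for at most two exceptions. It also has at least three crossing meters to the backbone, which $f(X)$ does not count. By (i),
$$\lambda\ge|R|\ge f(X)+|Y\setminus X| .$$
By (1), $X$ is a quota clique, so it contains some $v\in T$. The protected flow meter at $v$ crosses $\Pi$, and hence lies in $R$. This contradiction shows that $P$ is protecting. ∎

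### B. Polynomial-Time Defenders

**Theorem 1.** *Fix $0<\varepsilon<1/2$. In both models, it is NP-hard to distinguish $\mathrm{OPT}\ge N^{1-\varepsilon}$ from $1\le\mathrm{OPT}\le N^{\varepsilon}$. Consequently, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has approximation ratio $N^{1-\gamma}$ for any fixed $\gamma>0$.*

*Proof:* It is NP-hard to decide whether a graph with $n$ vertices has a $k$-clique, where $3\le k\le n$. Let $C=\lceil2/\varepsilon\rceil$, and let $F$ consist of $n^C$ disjoint copies of the graph, with a single color of quota $k$. Apply Lemma 3 with $\Delta=n$, so that $n^{C+1}\le N\le6n^{C+1}$.

If there is no $k$-clique, then $h(F)=0$ and $\mathrm{OPT}<n\le N^{\varepsilon/2}$. Otherwise $h(F)\ge n^C$, and
$$\mathrm{OPT}\ge n^C/2\ge N/(12n)\ge N^{1-\varepsilon/2}/12 .$$
This exceeds $N^{1-\varepsilon}$ for large $n$. Taking $\varepsilon<\gamma/2$ gives the last statement. ∎

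Protecting a spanning tree assignment has ratio at most $N-1$ whenever any protection is needed. Theorem 1 shows that the exponent of this guarantee cannot be lowered unless $\mathrm P=\mathrm{NP}$.

### C. Defenders with an NP Oracle

An *oracle algorithm* is a randomized algorithm that may query an NP oracle, runs in expected polynomial time, and always returns a protecting set within its stated guarantee. One query distinguishes the two cases in the proof of Theorem 1, so we need a harder starting problem.

Call a Boolean formula $\psi(x,y)$ *positive* if there is an $x$ such that $\psi(x,y)=0$ for all $y$, and *negative* otherwise. Recognizing positive formulas is $\Sigma_2^p$-complete [19]. By adding unused variables, we may assume that $x,y\in\{0,1\}^n$, that $\psi$ has size at most $n$, and that $n$ is large.

We use the following case of the extractor theorem of Guruswami, Umans, and Vadhan [20, Theorem 1.5].

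**Proposition 1 ([20]).** *There is a constant $a>0$ with the following property. For positive integers $u,n$ with $2u\le n$, there is a map $\mathrm{Ext}:\{0,1\}^n\times\Omega\to\{0,1\}^u$, computable uniformly in polynomial time, with $|\Omega|\le n^a$. For every set $W\subseteq\{0,1\}^n$ of $2^{2u}$ strings, the image of the uniform distribution on $W\times\Omega$ is within total variation distance $1/4$ of uniform.*

Two lemmas precede the theorem. The first creates a gap, and the second makes the size of its auxiliary graph negligible. We write $[\beta]=\{1,\dots,\beta\}$.

**Lemma 4.** *For each $0<\delta<1$ there are a constant $C$ and a polynomial-time construction that maps $\psi$ to an even integer $\beta\ge n$ and a graph $K$ with at most $\beta^C$ vertices. The graph is partitioned into $r$ nonempty independent sets and has distinguished vertices $o_1,\dots,o_\beta$. For an $r$-clique $Q$, put $A(Q)=\{i:o_i\notin Q\}$. Then:*

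*(a) every $A(Q)$ has $\beta/2$ elements;*

*(b) if $\psi$ is positive, some $T\subseteq[\beta]$ with $|T|\le\beta^\delta$ meets every $A(Q)$;*

*(c) if $\psi$ is negative, every subset of $[\beta]$ of size $\beta/2$ equals some $A(Q)$.*

*Proof:* Let $\beta=2^u$ be the least power of two that is at least $n^{(a+1)/\delta}$. For large $n$ we have $2u\le n$. Identify $\{0,1\}^u$ with $[\beta]$. For a string $w$ of length at most $n$, pad it with zeros to length $n$, and let $\Gamma(w)$ be its set of images under Ext as the seed ranges over $\Omega$. Thus $|\Gamma(w)|\le n^a$.

Call $A\subseteq[\beta]$ *certified* if $|A|=\beta/2$ and there are lists $L_i\subseteq\{0,1\}^i$, for $0\le i\le n$, each of size at most $\beta^2$, such that:

- $L_0$ contains the empty string;
- for $1\le i\le n$ and each one-bit extension $w'$ of a string in $L_{i-1}$, either $w'\in L_i$ or $\Gamma(w')\cap A\ne\emptyset$;
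- for each $x\in L_n$, there is a $y$ with $\psi(x,y)=1$.

Suppose that $x^*$ witnesses that $\psi$ is positive. Let $T$ be the union of $\Gamma(w)$ over the nonempty prefixes $w$ of $x^*$. Then $|T|\le n^{a+1}\le\beta^\delta$. If a certified set missed $T$, induction would put every prefix of $x^*$ in its list. This contradicts the third condition, so $T$ meets every certified set.

Suppose that $\psi$ is negative and $|A|=\beta/2$. For $i\ge1$, let $L_i$ contain all strings $w$ of length $i$ with $\Gamma(w)\cap A=\emptyset$. There are fewer than $\beta^2$ of them. Otherwise, $\beta^2$ of their padded versions would give an output distribution that avoids $A$, and so has distance at least $1/2$ from uniform. These lists show that $A$ is certified.

The lists and the strings $y$ can be checked in time polynomial in $\beta$. The Cook–Levin theorem therefore gives a CNF formula of polynomial size, with distinguished variables $s_1,\dots,s_\beta$, that is satisfiable with $s$ equal to the indicator of $A$ exactly when $A$ is certified.

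Give $K$ one independent set $\{s_i,\neg s_i\}$ for each $i$, and let $o_i$ be its vertex $\neg s_i$. Add one independent set for each clause, with a vertex for each of its literals. Join vertices in different sets unless their literals are complementary. An $r$-clique is a consistent choice of one literal from each set. Hence the sets $A(Q)$ are exactly the certified sets. ∎

The graph $K$ is not yet a hard instance. It is much larger than $\beta$, and the defender could cheaply block its auxiliary vertices. We next arrange copies of $K$ in a tree of constant depth. Near the root there are few copies, so their vertices can be replicated many times at little cost.

**Lemma 5.** *Let $K$ be as in Lemma 4, with $S$ vertices. Fix $d\ge1$ and put $D=\beta^d$. One can construct in polynomial time a quota graph $F_0$ with between $D$ and $2SD$ vertices and with $3\le k\le2SD$. It satisfies $h(F_0)\le D^\delta$ if $\psi$ is positive, and $h(F_0)\ge D/2^d$ if $\psi$ is negative.*

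*Proof:* Put $q=\beta/2$. The tree has the strings $\alpha\in[\beta]^j$ as its nodes of depth $j$, for $0\le j\le d$. Each node $\alpha$ has a block $B_\alpha$ of vertices.

A leaf block is a single vertex. At depth $j<d$, the block is a copy of $K$ in which every vertex is replaced by $q^{d-j}$ pairwise nonadjacent twins. Twins of different vertices are adjacent exactly when those vertices are adjacent in $K$. Vertices in different blocks are adjacent, with one exception: a twin of $o_i$ in $B_\alpha$ is adjacent to no vertex in the subtree rooted at $\alpha i$.

Color each vertex by the depth of its block. Set $k_j=rq^j$ for $j<d$, and $k_d=q^d$. The number of vertices is
$$D+S\sum_{j<d}\beta^jq^{d-j}=D\Big(1+S\sum_{j<d}2^{j-d}\Big)\le2SD,$$
and $3\le k\le(1+r)q^d\le2SD$.

*1) Positive formulas.* Let $X$ be a quota clique. We define inductively a set of $q^j$ *active* nodes at depth $j$, such that $X$ misses the subtrees of all other nodes at that depth. The root is active.

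At depth $j<d$, each block contains at most $r$ vertices of $X$. The quota $rq^j$ therefore forces exactly $r$ vertices in each active block $B_\alpha$. They correspond to an $r$-clique $Q_\alpha$ of $K$. If $i\notin A(Q_\alpha)$, then $X$ contains a twin of $o_i$, and so misses the subtree at $\alpha i$. Declare the children $\alpha i$ with $i\in A(Q_\alpha)$ active. By Lemma 4(a), this gives $q^{j+1}$ active nodes.

The last quota forces $X$ to contain every active leaf. By Lemma 4(b), each active internal node $\alpha$ has an active child $\alpha i$ with $i\in T$. Hence $X$ contains a leaf in $T^d$, and $h(F_0)\le|T|^d\le D^\delta$.

*2) Negative formulas.* Let $U$ be a set of fewer than $q^d$ vertices. Call a node at depth $j$ *light* if its subtree contains fewer than $q^{d-j}$ vertices of $U$. The root is light. A light internal node has fewer than $q$ children that are not light, so it has at least $q$ light children.

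Starting at the root, choose exactly $q$ light children. By Lemma 4(c), their index set is $A(Q)$ for some $r$-clique $Q$. Since the current node is light, each vertex of $Q$ has a twin outside $U$ in the current block. Select these $r$ twins and repeat at each chosen child. At a chosen leaf, select its vertex, which is outside $U$ because the leaf is light.

The selected set meets all quotas. It is a clique, since a twin of $o_i$ is selected only when child $i$ is not chosen. Thus $U$ misses a quota clique, and $h(F_0)\ge q^d=D/2^d$. ∎

**Theorem 2.** *Fix $0<\varepsilon<1/4$. In both models, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le N^{1/2+\varepsilon}$ from $\mathrm{OPT}\ge N^{1-\varepsilon}$. Consequently, unless $\Sigma_2^p=\Pi_2^p$, no oracle algorithm has approximation ratio $N^{1/2-\gamma}$ for any fixed $\gamma>0$.*

*Proof:* Apply Lemma 4 with $\delta=\varepsilon/2$, and Lemma 5 with $d=\lceil C/\delta\rceil$. Then $S\le D^\delta$. Let $F$ be the disjoint union of $D$ copies of $F_0$, with the same colors and quotas. Every clique lies in one copy, so $h(F)=D\,h(F_0)$.

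Apply Lemma 3 with $\Delta=2SD$. The resulting system satisfies
$$D^2\le N\le D\Delta+5\Delta^2\le24D^{2+2\delta}.$$
If $\psi$ is positive, then
$$\mathrm{OPT}\le D^{1+\delta}+\Delta\le3D^{1+\delta}\le3N^{1/2+\delta/2}.$$
If $\psi$ is negative, then, using $D^{2\delta}\le N^\delta$,
$$\mathrm{OPT}\ge\frac{D^2}{2^{d+1}}\ge\frac{N^{1-\delta}}{24\cdot2^{d+1}}.$$
Since $d$ is constant, the reduction takes polynomial time and gives the stated gap for large $n$.

For $\varepsilon<\gamma/2$, the size of the set returned by an oracle algorithm of ratio $N^{1/2-\gamma}$ distinguishes the two cases. This would give $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$. ∎

**Corollary 1.** *In both models, deciding whether OPT is at most a given integer is $\Sigma_2^p$-complete. Unless $\mathrm{NP}=\mathrm{coNP}$, this question has no polynomial-time many-one reduction to explicitly listed hitting set, vertex cover, or integer linear programming.*

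*Proof:* Hardness follows from Theorem 2. Definition 1 gives a statement of the form "there exists $P$ such that for all $R$", followed by a polynomial-time test, which proves membership. The three target problems belong to NP, so a reduction would give $\mathrm{coNP}\subseteq\Sigma_2^p\subseteq\mathrm{NP}$. ∎

## IV. A Matching Defense Strategy

This section uses the topological model. By Lemma 2, protection is a covering problem with one constraint for each weak partition. We show that a small optimum forces the number of these constraints to be small, and then round the linear relaxation.

### A. Counting Partitions

**Lemma 6.** *Consider a hypergraph with $\nu\ge\kappa\ge2$ vertices and at most $\mu$ hyperedges, with repetitions allowed. Let $\lambda\ge0$ be an integer. Suppose that every partition into exactly $\kappa$ parts is crossed by more than $\lambda$ hyperedges. Then the number of partitions, into any number of parts, crossed by at most $\lambda$ hyperedges is at most*
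$$B=\mu\kappa^\kappa\binom{\nu}{\kappa-1}\binom{\nu-1}{\kappa-1}.$$

*Proof:* We use strong induction on $\nu$. Discard hyperedges with fewer than two vertices, and call the remaining family $\mathcal E$. Let $\Phi$ be the number of partitions to be counted.

Contracting $E\in\mathcal E$ to one vertex leaves $\nu_E=\nu-|E|+1<\nu$ vertices. Let $\Phi_E$ be the corresponding count after this contraction. It equals the number of counted partitions that $E$ does not cross. Each counted partition leaves at least $|\mathcal E|-\lambda$ hyperedges uncrossed, so
$$(|\mathcal E|-\lambda)\,\Phi\le\sum_{E\in\mathcal E}\Phi_E. \tag{2}$$

Choose a uniformly random set of $\kappa-1$ vertices. Make them singletons, and put all other vertices in one part. At least $\lambda+1$ hyperedges cross this partition. A hyperedge $E$ does not cross it if $E$ misses the chosen set, which happens with probability
$$\pi_E=\binom{\nu_E-1}{\kappa-1}\Big/\binom{\nu}{\kappa-1}.$$
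Taking expectations gives
$$|\mathcal E|-\lambda\ge1+\sum_{E\in\mathcal E}\pi_E. \tag{3}$$

If $\nu_E\ge\kappa$, the contracted hypergraph satisfies the hypothesis. Induction then gives
$$\Phi_E\le\mu\kappa^\kappa\binom{\nu_E}{\kappa-1}\binom{\nu_E-1}{\kappa-1}\le B\pi_E .$$
If $\nu_E<\kappa$, then $\Phi_E\le\kappa^\kappa$, and all such hyperedges together contribute at most $\mu\kappa^\kappa\le B$. Only this second case occurs when $\nu=\kappa$. Hence $\sum_E\Phi_E\le B(1+\sum_E\pi_E)$, and (2) and (3) give $\Phi\le B$. ∎

### B. Rounding with an NP Oracle

**Theorem 3.** *In the topological model, there is an oracle algorithm that returns a protecting set of size at most $\min\{N-1,\ O(\mathrm{OPT}^2\log N)\}$. Its approximation ratio is $O(\sqrt{N\log N})$.*

*Proof:* Ask the oracle whether a weak partition exists. If none does, return the empty set. Otherwise, solve
$$\min\sum_{m\in\mathcal M}y_m\quad\text{subject to}\quad 0\le y\le1,\quad\sum_{m\text{ crosses }\Pi}y_m\ge|\Pi|-1\ \text{ for all weak }\Pi. \tag{4}$$
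For rational $y$, finding a violated constraint is an NP search problem. The oracle thus provides separation, and the ellipsoid method solves (4) in polynomial time [21]. Let $y$ be an optimal solution, let $\ell$ be its value, and put $p=\lfloor\ell\rfloor$. By Lemma 2, $1\le p\le\ell\le\mathrm{OPT}$.

*1) There are at most $N^{3p+6}$ weak partitions.* Feasibility of $y$ implies that each weak partition has at most $p+1$ parts. It is therefore crossed by at most $\lambda=\tau+p-2$ meters. A partition with $\kappa=p+2$ parts is not weak, so it is crossed by at least $\tau+p>\lambda$ meters.

If $N\ge\kappa$, apply Lemma 6 to the supports of the meters. It gives at most $N^2\kappa^\kappa N^{2\kappa-2}\le N^{3\kappa}$ weak partitions. If $N<\kappa$, there are at most $N^N\le N^{3\kappa}$ partitions in total.

*2) Rounding.* Let $\eta=8(3p+8)\lceil\log_2N\rceil$. Put each meter $m$ in $P$ independently, with probability $\min\{1,\eta y_m\}$.

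Fix a weak partition $\Pi$. Let $J$ be its set of crossing meters with $\eta y_m\ge1$, all of which are selected. Put $t=|\Pi|-1-|J|$. If $t\le0$, the condition of Lemma 2 holds for $\Pi$.

Otherwise, since $y\le1$, the crossing meters outside $J$ have total $y$-weight at least $t$. The number of them selected thus has mean at least $\eta t\ge2t$. By the Chernoff bound, it is less than $t$ with probability at most
$$\exp(-\eta t/8)\le N^{-(3p+8)}.$$
A union bound shows that $P$ fails to be protecting with probability at most $N^{-2}\le1/4$. By Markov's inequality, $|P|>4\eta\ell$ with probability at most $1/4$.

Repeat the sampling until $|P|\le4\eta\ell$ and the oracle confirms that $P$ is protecting. The expected number of trials is at most two. Return the smaller of $P$ and a spanning tree assignment. Since $4\eta\ell=O(\mathrm{OPT}^2\log N)$, the ratio is at most
$$\min\{O(\mathrm{OPT}\log N),\ N/\mathrm{OPT}\}=O\big(\sqrt{N\log N}\big).$$
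∎

### C. Analysis and Discussion

The square in Theorem 3 is also optimal. For any fixed $\gamma>0$, an oracle algorithm returning $\mathrm{OPT}^{2-\gamma}(\log N)^{O(1)}$ meters would distinguish the two cases of Theorem 2 when $\varepsilon<\gamma/6$. It would therefore imply $\Sigma_2^p=\Pi_2^p$.

Large degrees are necessary for polynomial inapproximability. Suppose that all degrees are at most a constant $d_0$. Shifting one bus then changes at most $3d_0+1$ readings. There are two cases.

- If $\tau>3d_0+1$, every bus must lie in the support of a protected meter. Hence $\mathrm{OPT}\ge N/(d_0+1)$, and protecting $N-1$ independent meters has ratio at most $d_0+1$.
- If $\tau\le3d_0+1$, all sets of fewer than $\tau$ meters whose removal destroys observability can be listed in polynomial time. Protecting the union of a maximal disjoint family of them has ratio at most $3d_0$.

Theorems 1 and 2 thus limit methods that apply to arbitrary topologies, such as the framework of [1]. They do not assert that a particular transmission grid is hard to protect.

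## V. Conclusion and Future Outlook

We have determined the worst-case approximation exponents of meter protection against sparse SDIAs in the topological model. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time method improves on the exponent obtained by protecting a spanning tree assignment. An NP oracle lowers the exponent to $1/2$, and no further unless the polynomial hierarchy collapses. The same noncollapse assumption rules out an efficiently constructible hitting set formulation of polynomial size.

Two questions remain. Lemma 2 can fail for special susceptances, so in the algebraic model we only place the oracle exponent between $1/2$ and $1$. It is also open whether exact protection remains $\Sigma_2^p$-complete on planar or bounded-degree systems.
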